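# Fair Division with Bounded Sharing: The Hardness of Saving a Single Shared Object

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any $n$ agents with additive valuations can divide a set of goods proportionally, equitably or without envy while sharing at most $n-1$ of them. Bismuth, Bliznets and Segal-Halevi asked whether one can efficiently recognize the instances in which $n-2$ shared objects suffice.

For envy-freeness we prove the largest possible hardness gap. For every fixed $n\ge3$, it is NP-hard to distinguish instances that need no sharing from instances that need $n-1$ shared objects. For equitability (equal utilities, without normalization), deciding whether $n-2$ shared objects suffice is NP-complete for every fixed $n\ge 3$, even with generalized binary valuations. Both results also hold for non-degenerate valuations. When $n$ is part of the input, deciding whether $n-2$ shared objects suffice is strongly NP-complete for all three notions, including proportionality.

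## 1. Introduction

Three siblings inherit five flats. Two of them consider all flats equally good. The third values the flats at $2,\ 0.90,\ 0.95,\ 1.05,\ 1.10$. She can take the first flat and split the rest into two pairs worth $2$ each, so that nobody is envious and nothing is shared. Now change her values to $2,\ 0.90,\ 0.96,\ 1.05,\ 1.09$. By the argument of Section 4.2, every envy-free allocation now shares at least two flats, which is the most that three agents ever need.

With $n$ agents, a fair allocation with $n-1$ shared objects always exists and can be computed in polynomial time. Since joint ownership is a burden, one would like to do better whenever the instance allows it. The most modest form of this goal is the following.

> (*) *Given $n$ agents and a fairness notion, find a fair allocation with at most $n-2$ shared objects, or report that there is none.*

Two positive results suggest that (\*) might be tractable. Bismuth et al. (2022) solve it for identical valuations and every fixed $n\ge3$. Bismuth, Bliznets and Segal-Halevi (2024), henceforth BBS, solve it for proportionality among three agents with equal-sum generalized binary valuations. For proportionality (PROP), envy-freeness (EF) and equitability (EQ), the hardness results of these papers stop at $n-3$ shared objects. BBS list (\*) as an open problem for each of the three notions. We prove lower bounds that limit how far the positive results can be extended.

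**Section 4** treats *general additive valuations*. For every fixed $n\geq 3$, problem (\*) is NP-hard for EF, even under the promise that an EF allocation with no sharing exists. So, unless P=NP, no polynomial-time algorithm can guarantee fewer than $n-1$ shared objects even on instances whose optimum is $0$. When $n$ is unbounded, (\*) is strongly NP-hard for PROP, EF and EQ, even if all values are nearly equal.

**Section 5** treats *generalized binary valuations*. For EQ, problem (\*) is NP-hard for every fixed $n\ge3$. If we count sharings instead of shared objects, the full gap between $0$ and the worst-case bound holds for PROP, EF, EQ and consensus (CONS).

**Section 6** treats *non-degenerate valuations*. Our main fixed-$n$ reductions survive arbitrary small perturbations. Hence the problems are *generically NP-hard* in the sense of BBS.

| Allocation | Agents | Measure | NP-hard to distinguish | Valuations | Theorem |
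|---|---|---|---|---|---|
| EF | fixed $n\ge3$ | shared objects | $0$ from $n-1$ | two types; non-degenerate | 1, 5 |
| PROP, EF, EQ | unbounded | shared objects | $\le n-2$ from $n-1$ (strongly) | values in $[1-n^{-2},1]$ | 2 |
| PROP, EF, EQ | fixed $n\ge3$ | sharings | $0$ from $n-1$ | identical; non-degenerate (PROP, EF) | 3, 5 |
| CONS | fixed $n\ge2$ | sharings | $0$ from $n(n-1)$ | equal-sum generalized binary | 3 |
| EQ | fixed $n\ge3$ | shared objects | $\le n-2$ from $n-1$ | generalized binary; non-degenerate | 4, 5 |
| EQ | $n=3$ | shared objects | $\le1$ from $2$ | equal-sum additive | 4 |

*Table 1: Hardness of determining the minimum amount of sharing. A semicolon separates two classes for which the result holds separately.*

Our results do not cover PROP with $n-2$ shared objects when $n$ is fixed.

## 2. Related work

### 2.1 Upper bounds and algorithms

The Adjusted Winner procedure (Brams and Taylor 1996) divides goods fairly between two agents with one shared object. For $n$ agents, $n-1$ sharings suffice for each of PROP, EF and EQ; see Sandomirskiy and Segal-Halevi (2022) and BBS. A consensus partition into $k$ bundles needs at most $n(k-1)$ sharings (Goldberg et al. 2022). For fixed $n$ and non-degenerate valuations, Sandomirskiy and Segal-Halevi (2022) minimize sharing in polynomial time among the fair allocations that are also fractionally Pareto-optimal.

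### 2.2 Lower bounds

For identical valuations and fixed $n$, Bismuth et al. (2022) prove NP-hardness for each bound $s\le n-3$ on shared objects and each bound $s\le n-2$ on sharings. Their algorithm shows that, unless P=NP, a hardness proof for $n-2$ shared objects needs at least two different valuations. Theorem 1 uses exactly two.

BBS prove generic NP-hardness for PROP and EF with $s\le n-3$. For unbounded $n$, both papers prove strong NP-hardness when $s$ is a constant; see also Misra and Sethia (2021) for $s=0$.

The closest gap result is due to Goldberg et al. (2022), who prove additive inapproximability of the number of sharings in a consensus partition into two bundles. Theorem 3(b) gives the largest possible gap for every fixed number of bundles.

We borrow two devices. The costs $0,1,2$ in Section 4.3 follow the classical reduction from Dominating Set to the median problem (Kariv and Hakimi 1979). The small bonuses in Section 6 adapt the compensation objects of BBS.

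## 3. Preliminaries

### 3.1 Agents, objects, and allocations

There are $n$ agents and $m$ objects. Agent $i$ assigns a rational value $v_{i,o}\ge0$ to object $o$, and $V_i:=\sum_o v_{i,o}$. A *bundle* is a vector $\mathbf x\in[0,1]^m$. Its utility to agent $i$ is $u_i(\mathbf x):=\sum_o v_{i,o}x_o$, and its *size* is $|\mathbf x|:=\sum_o x_o$. We identify a set of objects with its indicator vector. An *allocation* $\mathbf z=(\mathbf z_1,\dots,\mathbf z_n)$ satisfies $\sum_i z_{i,o}=1$ for every $o$.

### 3.2 Fairness concepts

An allocation is:

- *PROP* if $u_i(\mathbf z_i)\ge V_i/n$ for all $i$;
- *EF* if $u_i(\mathbf z_i)\ge u_i(\mathbf z_j)$ for all $i,j$;
- *EQ* if $u_i(\mathbf z_i)=u_j(\mathbf z_j)$ for all $i,j$.

It is *$\xi$-PROP* or *$\xi$-EF* if the corresponding inequalities hold up to an additive error $\xi$. A *consensus $k$-partition* divides the objects into $k$ bundles, each worth $V_i/k$ to every agent $i$. The case $k=n$ with equal totals $V_i$ is denoted by CONS.

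### 3.3 Measures of sharing

An object is *shared* if at least two agents receive a positive fraction of it, and *whole* otherwise. The number of *sharings* is the number of positive entries of $\mathbf z$ minus $m$. It is at least the number of shared objects.

The reductions of Section 4 use the bound $n-2$ through the following observation.

**Lemma 1.** *If $m=nq-1$ and at most $n-2$ objects are shared, then some agent holds $q$ whole objects.*

*Proof.* At least $nq-1-(n-2)=n(q-1)+1$ objects are whole. ∎

### 3.4 Types of utilities

Valuations are *generalized binary* if there are prices $p_o>0$ with $v_{i,o}\in\{0,p_o\}$ for all $i,o$. They are *equal-sum* if all $V_i$ coincide. They are *non-degenerate* if $v_{i,o}v_{j,o'}\ne v_{i,o'}v_{j,o}$ whenever $i\ne j$ and $o\ne o'$.

### 3.5 Computational problems

Following BBS, F-SharedObj$(n,s)$ asks whether an instance with $n$ agents has an allocation satisfying the notion F with at most $s$ shared objects. F-Sharings$(n,s)$ is the analogous problem for sharings. These problems are in NP even when $n$ and $s$ are part of the input: guess the support of the allocation and solve a linear program.

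For fixed $n$ we reduce from Partition (Garey and Johnson 1979). Its input consists of non-negative integers $d_1,\dots,d_t$ with sum $2T$, where $T\ge1$ is an integer. It is a *yes-instance* if some of the integers sum to $T$.

## 4. General Additive Valuations

### 4.1 A gap version of Partition

We need a set of numbers that either splits into many zero-sum parts or has no nontrivial zero-sum part at all.

**Lemma 2.** *Fix $k\ge2$. Given a Partition instance, let $q:=2t+1$. One can construct in polynomial time a set $O$ of $kq$ objects, distinct objects $r_1,\dots,r_k\in O$, and integer labels $(x_o)_{o\in O}$ with sum $0$, such that:*

*(a) for a yes-instance, $O$ splits into $k$ sets of $q$ objects, each with label sum $0$, where the $j$-th set contains $r_j$;*

*(b) for a no-instance, no nonempty proper subset of $O$ has label sum $0$.*

*The absolute values of the labels are bounded by a polynomial in $t$ and $T$.*

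*Proof.* The set $O$ consists of the *anchors* $r_1,\dots,r_k$, of $k-1$ *copies* of $t$ objects each, and of $(k+1)t$ *fillers*. Give each object $o$ a vector $(a_{o,0},\dots,a_{o,k-1})$ as follows.

- Coordinate $0$ equals $1-q$ on the anchors and $1$ on all other objects.
- Coordinate $c\ge1$ equals $d_j$ on the $j$-th object of copy $c$. It equals $-T$ on $r_c$ and $r_{c+1}$, and $0$ elsewhere.

Let $R:=kq+2T+1$ and $x_o:=\sum_c a_{o,c}R^c$. Over any subset of $O$, each coordinate sum has absolute value less than $R$. So a subset has label sum $0$ if and only if all its coordinate sums are $0$. This holds for $O$ itself.

(a) Split each copy into two parts of sum $T$. Put the two parts of copy $c$ with $r_c$ and $r_{c+1}$, respectively. Each of the $k$ resulting sets has at most $2t+1=q$ objects. Complete each set to exactly $q$ objects with fillers. All coordinate sums are then $0$.

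(b) Suppose that a nonempty proper subset $X$ has label sum $0$. By coordinate $0$, its cardinality is $q$ times the number of its anchors. So $X$ contains some but not all of the anchors, and for some $c$ it contains exactly one of $r_c,r_{c+1}$. By coordinate $c$, its objects from copy $c$ correspond to integers with sum $T$. ∎

For these labels we write $x(X):=\sum_{o\in X}x_o$ and
$$
\lambda:=\frac{1}{2q\sum_{o\in O}|x_o|},\qquad w_o:=1+\lambda x_o. \tag{1}
$$
Then $\sum_{o\in O}w_o=kq$, and $|\lambda x(X)|\le 1/(2q)$ for every $X\subseteq O$.

### 4.2 EF allocations: fixed $n$

**Theorem 1.** *For every fixed $n\ge3$, it is NP-hard to distinguish between the following cases, even when $n-1$ of the agents value every object at $1$:*

- *there is an EF allocation with no shared objects;*
- *every EF allocation has at least $n-1$ shared objects.*

*In particular,* EF-SharedObj$(n,n-2)$ *is NP-complete.*

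Apply Lemma 2 with $k=n-1$, and call the objects of $O$ *ordinary*. Add $q-1$ *premium* objects, so that $m=nq-1$. The valuations are:

| | Ordinary object $o$ | Premium object | Total value |
|---|---|---|---|
| Agents $1,\dots,n-1$ | $1$ | $1$ | $nq-1$ |
| Agent $n$ | $w_o$ | $q/(q-1)$ | $nq$ |

Once somebody holds $q$ whole objects, each of the first $n-1$ agents insists on a bundle of size $q$. This leaves agent $n$ with at most her proportional share, so she avoids envy only if she values all bundles equally. We prove this with a small tolerance, which Section 6 will need.

**Lemma 3.** *Let $\xi:=\lambda/(5n^2)$. If this instance has a $\xi$-EF allocation with at most $n-2$ shared objects, then the Partition instance is a yes-instance.*

*Proof.* Let $\mathbf z$ be such an allocation. By Lemma 1, some bundle has size at least $q$. Hence $|\mathbf z_i|\ge q-\xi$ for all $i<n$, and so $|\mathbf z_n|\le q-1+n\xi$.

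Let $y$ be the total amount of ordinary objects in $\mathbf z_n$. For agent $n$, a premium object is worth at least $1/(2q)$ more than any ordinary object. Also, her average value for the $n$ bundles is $q$. Therefore
$$
q-\xi\ \le\ u_n(\mathbf z_n)\ \le\ \frac{q}{q-1}|\mathbf z_n|-\frac{y}{2q}\ \le\ q+2n\xi-\frac{y}{2q}.
$$
This has three consequences.

1. We have $y\le 2q(2n+1)\xi<1$. So agent $n$ holds no whole ordinary object.
2. We have $|\mathbf z_n|\ge q-1-\xi$. The sizes sum to $nq-1$, so $|\mathbf z_i|\le q+n\xi$ for all $i<n$.
3. For all $i$ we have $u_n(\mathbf z_i)\le u_n(\mathbf z_n)+\xi\le q+3n\xi$. These $n$ values sum to $nq$, so $|u_n(\mathbf z_i)-q|\le 3n^2\xi$.

At least $(n-1)q-(n-2)=(n-1)(q-1)+1$ ordinary objects are whole. By consequence 1, some agent $i<n$ holds a set $Q$ of $q$ whole ordinary objects. By consequence 2, the rest of his bundle has size at most $n\xi$, so agent $n$ values it at most $2n\xi$. Consequence 3 now gives
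$$
\lambda|x(Q)|=|u_n(Q)-q|\le 3n^2\xi+2n\xi<\lambda .
$$
Since $x(Q)$ is an integer, $x(Q)=0$. As $n-1\ge2$, the set $Q$ is a nonempty proper subset of $O$. Lemma 2(b) completes the proof. ∎

*Proof of Theorem 1.* For a yes-instance, give the $n-1$ sets of Lemma 2(a) to agents $1,\dots,n-1$, and give the premium objects to agent $n$. Every agent $i<n$ has a bundle of maximum size, and agent $n$ values every bundle at exactly $q$. This allocation is EF and shares nothing. For a no-instance, Lemma 3 shows that every EF allocation shares at least $n-1$ objects. ∎

### 4.3 PROP, EQ and EF allocations: unbounded $n$

The previous reduction needs exponentially precise values. When $n$ is unbounded, polynomial precision suffices, and the hardness extends to PROP.

**Theorem 2.** *Let $n$ be part of the input. For each of PROP, EQ and EF, deciding whether there is a fair allocation with at most $n-2$ shared objects is strongly NP-complete. This holds even when all values lie in $[1-n^{-2},1]$ and have a common denominator polynomial in $n$.*

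We reduce from Dominating Set in cubic graphs, which is NP-complete (Kikuno et al. 1980). The input is a 3-regular graph with vertex set $[N]$ and an integer $k\in[N]$. We may assume $N\ge8$. The question is whether some set $B$ of at most $k$ vertices contains a neighbor of every vertex outside $B$. Put
$$
n:=N+1,\qquad q:=10N^2,\qquad K:=\frac{N-k+1/2}{N}\in(0,1).
$$

For each vertex $i$ there is a *block* $A_i$ of $q$ objects. There are also $k-1$ *free* objects and $q-k$ *dull* objects. Thus $m=nq-1$.

Agents $1,\dots,N$ are *vertex agents*. Vertex agent $i$ values object $o$ at $1-\theta c_{i,o}$, where the *cost* $c_{i,o}$ is as follows:

| Block $A_i$ | Block of a neighbor of $i$ | Any other block | Free | Dull |
|---|---|---|---|---|
| $0$ | $1$ | $2$ | $0$ | $2$ |

Agent $n$ values every object at $\omega$. The parameters $\omega\in(0,1]$ and $\theta\in(0,1/(16N^3)]$ will depend on the fairness notion.

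The $q$ whole objects of Lemma 1 will have to go to agent $n$. Each vertex agent then needs a bundle of size about $q-1/N$, so an intact block has a surplus of about $1/N$. These surpluses must move cheaply to the blocks from which agent $n$ took an object. This is possible only if those blocks form a dominating set.

Call a vector $(\sigma_1,\dots,\sigma_N)$ *admissible* if
$$
\sum_{i}\sigma_i=1+\theta K\qquad\text{and}\qquad |\sigma_i-1/N|\le 3N\theta\ \text{ for all } i.
$$
Its entries then lie in $(0,1/4)$. Suppose that the vertex agents hold a total size of $Nq-1$, and that $u_i(\mathbf z_i)\ge q-\sigma_i$ for all $i\in[N]$, with $\sigma$ admissible. No value exceeds $1$, so $|\mathbf z_j|\ge q-\sigma_j$ for all $j\in[N]$. Subtracting these bounds for $j\ne i$ from the total gives
$$
|\mathbf z_i|\le q-\sigma_i+\theta K\le q-1/N+4N\theta\qquad\text{for all } i\in[N]. \tag{2}
$$

**Lemma 4.** *Let $\sigma$ be admissible. Suppose that in some allocation agent $n$ holds $q$ whole objects and every vertex agent $i$ has utility at least $q-\sigma_i$. Then the graph has a dominating set of size at most $k$.*

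*Proof.* Let $Q$ be the set of these $q$ objects. Move the rest of agent $n$'s bundle to any vertex agent. The hypothesis still holds, and now so does (2).

Let $\Gamma:=\sum_{j\in[N]}\sum_o c_{j,o}z_{j,o}$ be the total cost. The utilities of the vertex agents sum to $Nq-1-\theta\Gamma$, and by hypothesis they sum to at least $Nq-1-\theta K$. So $\Gamma\le K<1$.

A dull object outside $Q$ would contribute $2$ to $\Gamma$. Hence $Q$ consists of all dull objects and $k$ others, at least one of which lies in a block. Let $B$ be the set of vertices whose blocks meet $Q$. Then $1\le|B|\le k$.

Let $\pi_i$ be the minimum of $2$ and the graph distance from $i$ to $B$. For every vertex agent $j$ we have $c_{j,o}\ge\pi_i-\pi_j$ when $o\in A_i$, and $c_{j,o}\ge-\pi_j$ when $o$ is free. A block with $\pi_i>0$ is held entirely by vertex agents. Summing these inequalities with weights $z_{j,o}$ and using (2), we get
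$$
\Gamma\ \ge\ \sum_{i\in[N]}\pi_i\,(q-|\mathbf z_i|)\ \ge\ \Big(\frac1N-4N\theta\Big)\sum_i\pi_i\ >\ \frac{\sum_i\pi_i-1/2}{N}.
$$
The last step uses $\sum_i\pi_i<2N$ and $\theta\le1/(16N^3)$.

If $B$ were not dominating, then $\sum_i\pi_i\ge N-|B|+1\ge N-k+1$. This would give $\Gamma>K$, a contradiction. ∎

For the other direction, let $B$ be a dominating set, enlarged if necessary to exactly $k$ vertices. Given $\sigma\in[0,1/4]^N$, define the *standard division* of the non-free objects as follows.

- Agent $n$ gets a set $Q_B$ consisting of all dull objects and one object from each block $A_j$ with $j\in B$.
- Each $j\in B$ gets the other $q-1$ objects of $A_j$.
- Each vertex agent $i\notin B$ gets $A_i$, except for a fraction $\sigma_i$ of one object, which goes to a neighbor of $i$ in $B$.

**Lemma 5.** *After the standard division, every vertex agent $i$ has utility at most $q-\sigma_i$. Raising all of them to exactly $q-\sigma_i$ requires a total amount*
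$$
F(\sigma):=k-\sum_{i\in[N]}\sigma_i+\theta\sum_{i\in[N]\setminus B}\sigma_i
$$
*of free objects. If $\sigma$ is admissible, then $F(\sigma)\le k-1$. However the free objects are divided, at most $n-2$ objects are shared.*

*Proof.* A vertex agent $i\notin B$ has utility exactly $q-\sigma_i$. An agent $j\in B$ receives fractions from at most three neighbors, so his utility is at most $q-1+3/4\le q-\sigma_j$. The utilities in $B$ sum to $k(q-1)+(1-\theta)\sum_{i\notin B}\sigma_i$, which gives the formula for $F$.

If $\sigma$ is admissible, then $\sum_{i\notin B}\sigma_i\le (N-k)/N+3N^2\theta\le K$, and so $F(\sigma)\le k-1$.

Only $N-k$ block objects and the $k-1$ free objects can be shared. Their number is $N-1=n-2$. ∎

*Proof of Theorem 2.* We choose $\theta$ and $\omega$ separately for each notion.

**Proportionality.** For a vertex agent, the costs of all objects sum to $C:=(2N-3)q-2k$. Set
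$$
\omega:=1,\qquad \theta:=\frac1{NC-nK},\qquad \bar\sigma:=\frac{1+\theta K}{N}.
$$
Since $N\ge8$, we have $\theta\le 1/(12Nq)=1/(120N^3)$. The constant vector with entries $\bar\sigma$ is admissible. Using $\theta NC=1+\theta nK$, the proportional share of a vertex agent is
$$
\frac{nq-1-\theta C}{n}=q-\bar\sigma .
$$
The proportional share of agent $n$ is $q-1/n$.

If a dominating set of size $k$ exists, Lemma 5 gives a PROP allocation with at most $n-2$ shared objects. Any leftover of the free objects can be assigned arbitrarily.

Conversely, consider a PROP allocation with at most $n-2$ shared objects. By Lemma 1, some agent holds $q$ whole objects. If this is a vertex agent, then the other agents hold a total size of at most $Nq-1$. But they need a total size of at least
$$
(q-1/n)+(N-1)(q-\bar\sigma)=Nq-1+(\bar\sigma-1/n-\theta K).
$$
This exceeds $Nq-1$, because $\bar\sigma-1/n\ge 1/(Nn)>\theta$. So the holder is agent $n$, and Lemma 4 gives a dominating set.

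**Equitability.** Keep $\theta$ and $\bar\sigma$, and set $\omega:=(q-\bar\sigma)/q$.

Suppose that a dominating set of size $k$ exists. For $\tau\in[0,\bar\sigma]$, take the standard division with all $\sigma_i=\tau$. Raising all $n$ agents to utility $q-\tau$ requires an amount
$$
F(\tau,\dots,\tau)+(\bar\sigma-\tau)/\omega
$$
of free objects. This amount is continuous in $\tau$. It is at least $k$ at $\tau=0$ and at most $k-1$ at $\tau=\bar\sigma$. For some $\tau$ it equals $k-1$, which gives an EQ allocation with at most $n-2$ shared objects.

Conversely, consider an EQ allocation with at most $n-2$ shared objects. If a vertex agent holds $q$ whole objects, then the common utility is at least $q(1-2\theta)$. The sizes then sum to at least $nq-2\theta nq>nq-1$, which is impossible. By Lemma 1, agent $n$ holds $q$ whole objects. The common utility is therefore at least $q\omega=q-\bar\sigma$, and Lemma 4 applies.

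**Envy-freeness.** Set
$$
\omega:=1,\qquad\theta:=\frac1{2Nq-5k-K}.
$$
Then $\theta\le1/(16N^3)$ and $2(N-1)q\theta<1$.

For a set $Q$ of $q$ objects, let $\sigma_i(Q):=\theta\sum_{o\in Q}c_{i,o}$. Thus $u_i(Q)=q-\sigma_i(Q)$ for every vertex agent $i$. Call $Q$ *regular* if it consists of all dull objects and $k$ block objects.

Summed over the vertex agents, the cost of an object is $2N$ if it is dull, $2N-5$ if it lies in a block, and $0$ if it is free. Every $Q$ contains at least $k$ objects that are not dull. This gives two facts.

- If $Q$ is not regular, then $\sum_i\sigma_i(Q)\le\theta(2Nq-5k-1)<1$.
- If $Q$ is regular, then $\sum_i\sigma_i(Q)=\theta(2Nq-5k)=1+\theta K$. Moreover, $\sigma_i(Q)/\theta\in[2q-2k,2q]$ and $1/(N\theta)\in[2q-6,2q]$. So $\sigma(Q)$ is admissible.

Suppose that $B$ is a dominating set of size $k$. The set $Q_B$ is regular. Apply Lemma 5 with $\sigma(Q_B)$, and give any leftover of the free objects to a vertex agent. By construction, no vertex agent envies agent $n$. By (2), all bundles of vertex agents have size less than $q$, so agent $n$ envies nobody. Finally, let $i\ne j$ be vertex agents. The bundle $\mathbf z_j$ contains $q-1$ whole objects of $A_j$, each of cost at least $1$ for $i$. By (2) and $q-1\ge7N$,
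$$
u_i(\mathbf z_j)\le q-1/N+4N\theta-(q-1)\theta\le q-1/N-3N\theta\le u_i(\mathbf z_i).
$$
So the allocation is EF.

Conversely, consider an EF allocation with at most $n-2$ shared objects. Some agent holds a set $Q$ of $q$ whole objects, and the other agents hold a total size of at most $Nq-1$. Suppose that the holder is a vertex agent. Then agent $n$ needs size at least $q$, and every other vertex agent needs size at least $q-2\theta q$. These needs total $Nq-2(N-1)q\theta>Nq-1$, a contradiction.

So the holder is agent $n$, and $|\mathbf z_i|\ge u_i(\mathbf z_i)\ge q-\sigma_i(Q)$ for every vertex agent $i$. Summing gives $\sum_i\sigma_i(Q)\ge1$. Hence $Q$ is regular, $\sigma(Q)$ is admissible, and Lemma 4 applies.

In all three reductions, the values have a common denominator polynomial in $N$. Both $2\theta$ and $1-\omega$ are at most $n^{-2}$, so all values lie in $[1-n^{-2},1]$. ∎

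**Open problem 1.** For unbounded $n$, does the gap between $0$ and $n-1$ in Theorem 1 hold with polynomially bounded integer values?

## 5. Generalized Binary Valuations

### 5.1 Sharings

When sharings are counted, Lemma 2 gives the full gap already for identical valuations.

**Theorem 3.** *(a) For every fixed $n\ge2$ and identical valuations, it is NP-hard to distinguish instances having a fair allocation with no sharings from instances in which every fair allocation has at least $n-1$ sharings. Here fair means any of PROP, EF and EQ.*

*(b) For all fixed $n\ge1$ and $k\ge2$, and equal-sum generalized binary valuations, it is NP-hard to distinguish instances having a consensus $k$-partition with no sharings from instances in which every such partition has at least $n(k-1)$ sharings. In particular,* Cons-Sharings$(n,s)$ *is NP-complete for all fixed $n\geq 2$ and $0\le s<n(n-1)$.*

*Proof.* (a) The three notions coincide for identical valuations. Apply Lemma 2 with $k=n$, and let every agent use the values $w_o$ from (1). For a yes-instance, Lemma 2(a) gives $n$ bundles of value $q$ with no sharing.

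Now let $\xi:=\lambda/(2n)$, and suppose that there is a $\xi$-PROP allocation with at most $n-2$ sharings. Consider the bipartite graph joining agent $i$ to object $o$ when $z_{i,o}>0$. It has $n+m$ vertices and at most $n+m-2$ edges, so it is disconnected. Every component contains an agent.

Take a component with $h$ agents and object set $X$, so that $1\le h\le n-1$. Summing the $\xi$-PROP inequalities inside and outside the component gives
$$
\big|\,|X|+\lambda x(X)-hq\,\big|\le n\xi<\lambda .
$$
Both $\lambda$ and $|\lambda x(X)|$ are at most $1/(2q)<1/2$. Hence $|X|=hq$, and then $x(X)=0$. By Lemma 2(b), we have a yes-instance.

(b) Take $n$ disjoint copies of the objects constructed in (a) for $k$ agents. Agent $i$ uses the values $w_o$ on copy $i$ and values all other objects at $0$. A consensus $k$-partition is exactly a partition that splits every copy into $k$ parts of equal value. By (a), each copy needs no sharings for a yes-instance and at least $k-1$ sharings for a no-instance. ∎

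### 5.2 EQ allocations with shared objects

**Theorem 4.** *(a) For every fixed $n\ge3$ and $1\le s\le n-2$,* Eq-SharedObj$(n,s)$ *is NP-complete for generalized binary valuations.*

*(b)* Eq-SharedObj$(3,1)$ *is NP-complete for equal-sum additive valuations.*

*Proof.* (a) Let $\delta:=1/n$ and $\xi:=\delta/(2n)$. There are $t$ *number objects* and $s+1$ *common objects* $g_0,\dots,g_s$:

| | Number object $j$ | $g_0$ | Each of $g_1,\dots,g_s$ |
|---|---|---|---|
| Agents $1,\dots,n-1$ | $0$ | $T$ | $(n-2)(T+\delta)/s$ |
| Agent $n$ | $d_j$ | $T$ | $(n-2)(T+\delta)/s$ |

Call this matrix $\mathbf v$. For use in Section 6, we prove that the reduction is correct for every non-negative matrix $\mathbf v'$ with $\|\mathbf v'-\mathbf v\|_\infty\le\xi/m$. Such a perturbation changes the value of each bundle by at most $\xi$.

For a yes-instance, give agent $n$ number objects with sum $T$. Give $g_0$ and the other number objects to agent $1$. Under $\mathbf v'$, let $a_i$ be the utility of agent $i$ so far, and let $b_i$ be his value for $\{g_1,\dots,g_s\}$. Then $a_1$ and $a_n$ are within $\xi$ of $T$, and the other $a_i$ are $0$.

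The function $\varphi(y):=\sum_i(y-a_i)/b_i$ is affine and increasing. Since $(n+3)\xi\le\delta$,
$$
\varphi(T+\xi)\le\frac{(n-2)(T+\xi)+4\xi}{(n-2)(T+\delta)-\xi}\le1 .
$$
Choose $y\ge T+\xi$ with $\varphi(y)=1$. Give agent $i$ the fraction $(y-a_i)/b_i\ge0$ of each of $g_1,\dots,g_s$. Every agent now has utility $y$, and at most $s$ objects are shared.

Conversely, take an allocation that is EQ for $\mathbf v'$ and has at most $s$ shared objects. Measure utilities by $\mathbf v$, so that any two agents' utilities differ by at most $2\xi$. Agents $1,\dots,n-1$ get utility only from the common objects, whose total value is
$$
W:=(n-1)T+(n-2)\delta .
$$

Suppose that one of $g_1,\dots,g_s$ is whole. Its holder has utility at least $T+\delta$. So the first $n-1$ agents together have at least $(n-1)(T+\delta-2\xi)>W$, which is impossible. Hence $g_1,\dots,g_s$ are all shared, and every other object is whole.

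The holder of $g_0$ has utility at least $T$, so everybody has at least $T-2\xi$. Agent $n$ therefore gets at most $W-(n-1)(T-2\xi)<(n-1)\delta$ from the common objects. Her number objects must sum to more than $T-2\xi-(n-1)\delta>T-1$.

On the other hand, some agent $i<n$ has utility at most $W/(n-1)<T+\delta$. So her number objects sum to less than $T+\delta+2\xi<T+1$. Their sum is an integer, so it equals $T$.

(b) Let $\delta:=1/5$, and use the following valuations:

| | Number object $j$ | $g_0$ | $g_1$ | Total value |
|---|---|---|---|---|
| Agent 1 | $0$ | $T$ | $11T$ | $12T$ |
| Agent 2 | $0$ | $11T-\delta$ | $T+\delta$ | $12T$ |
| Agent 3 | $d_j$ | $5T$ | $5T$ | $12T$ |

For a yes-instance, allocate $g_0$ and the number objects as in (a). Raising all agents to utility $y\ge T$ requires the amount
$$
\frac{y-T}{11T}+\frac{y}{T+\delta}+\frac{y-T}{5T}
$$
of $g_1$. This amount is less than $1$ at $y=T$, so it equals $1$ for some larger $y$.

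Conversely, take an EQ allocation with common utility $y$ and at most one shared object. If agent 1 holds all of $g_1$, then $y\ge11T$, which agent 2 cannot reach. If another agent holds all of $g_1$, then $y>T$, which agent 1 cannot reach. So $g_1$ is shared and all other objects are whole.

Agent 2 cannot hold $g_0$, since agent 3 would then have at most $7T$. Hence $y\le T+\delta$, and agent 3 cannot hold $g_0$ either. So agent 1 holds $g_0$, and $T\le y\le T+\delta$.

Agent 2 thus holds at least $T/(T+\delta)$ of $g_1$, and agent 3 gets less than $5\delta=1$ from it. Her number objects have an integer sum in $(T-1,T+\delta]$, which must be $T$. ∎

With equal totals, equal utilities are the same as equal relative utilities $u_i(\mathbf z_i)/V_i$. So part (b) also holds for the normalized definition of equitability. The instances in part (a), and the EQ instances in Theorem 2, are not equal-sum.

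**Open problem 2.** What is the complexity of Eq-SharedObj$(n,n-2)$ for equal-sum valuations and fixed $n\ge4$? Is EF-SharedObj$(n,n-2)$ NP-hard for generalized binary valuations and some fixed $n\geq 3$?

## 6. Non-Degenerate Valuations

The fixed-$n$ instances above contain many exact ties. We now show that the hardness does not depend on them.

### 6.1 Definitions

BBS consider inputs consisting of $t$ non-negative integers of $O(t)$ bits each. A *multi-reduction* maps such an input, in polynomial time, to an input of the same form whose length $t'$ depends only on $t$. All inputs within $\ell_\infty$-distance $f(t')$ of the image must have the same answer as the original input, for some super-polynomial function $f$.

A problem is *generically NP-hard* if some NP-hard problem has a multi-reduction to it. BBS prove that such a problem has no generically polynomial-time algorithm, in their sense, unless P=NP.

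### 6.2 EF, PROP and EQ allocations: fixed $n$

**Theorem 5.** *For every fixed $n\ge3$, the following problems are generically NP-hard, and are NP-hard for non-degenerate valuations:*

*(a)* EF-SharedObj$(n,s)$, EF-Sharings$(n,s)$ *and* Prop-Sharings$(n,s)$*, for $0\le s\le n-2$;*

*(b)* Eq-SharedObj$(n,s)$*, for $1\le s\le n-2$.*

*In (a), it remains NP-hard for non-degenerate valuations to distinguish an optimum of $0$ from an optimum of $n-1$.*

*Proof.* We first find, for each problem, a matrix $\mathbf v^*$ and a radius $\rho>0$ such that the reduction is correct for every non-negative $\mathbf v'$ with $\|\mathbf v'-\mathbf v^*\|_\infty\le\rho$. For (b), this was done in the proof of Theorem 4(a).

For (a), take the matrix $\mathbf v$ and the tolerance $\xi$ from Section 4.2 in the case of EF, and from the proof of Theorem 3(a) in the case of PROP. In both constructions, a yes-instance has a sharing-free EF allocation in which agent $i$ receives an object $r_i$ known in advance. This object is the $i$-th anchor, except that agent $n$ of Section 4.2 uses any fixed premium object.

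Obtain $\mathbf v^*$ by adding a bonus of $\xi/2$ to each entry $v_{i,r_i}$, and let $\rho:=\xi/(2m)$. Consider the quantities
$$
u_i(\mathbf z_i)-u_i(\mathbf z_j)\qquad\text{and}\qquad u_i(\mathbf z_i)-V_i/n .
$$
Each is a linear function of agent $i$'s values, with coefficients in $[-1,1]$. So the bonus changes it by at most $\xi/2$, and the perturbation from $\mathbf v^*$ to $\mathbf v'$ changes it by at most another $\xi/2$.

For a yes-instance, the bonus raises $u_i(\mathbf z_i)-u_i(\mathbf z_j)$ by exactly $\xi/2$ for all $j\neq i$ in the sharing-free allocation. That allocation is therefore EF, and hence PROP, for $\mathbf v'$.

For a no-instance, an allocation that is EF for $\mathbf v'$ is $\xi$-EF for $\mathbf v$. By Lemma 3 it has at least $n-1$ shared objects, and so at least $n-1$ sharings. Likewise, an allocation that is PROP for $\mathbf v'$ is $\xi$-PROP for $\mathbf v$. By the proof of Theorem 3(a), it has at least $n-1$ sharings.

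It remains to pass to integers. By padding with zeros, Partition is NP-hard already when all $d_j\le2^t$. In each construction, $m=\Theta(t)$ depends only on $t$. The entries of $\mathbf v^*$ are at most $2^{O(t)}$, and together with $\rho$ they have a common denominator $L=2^{O(t)}$.

Multiply all values by $nm\,2^tL$. The result is an integer matrix with $\Theta(t)$ entries of $O(t)$ bits each. All non-negative matrices within distance $nm\,2^t$ of it have the same answer as the Partition instance. This is a multi-reduction.

Finally, this neighborhood contains a non-degenerate matrix that can be found in polynomial time. Process the entries in order, and increase each by an integer between $1$ and $nm$. Each $2\times2$ minor whose other three entries are already fixed vanishes for at most one value of the current entry, since those entries are positive. There are fewer than $nm$ such minors, so some choice keeps all of them nonzero. ∎

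## 7. Conclusion

For a fixed number $n\ge3$ of agents with identical valuations, one can efficiently save a shared object whenever this is possible. For EF and EQ, a single agent with a different valuation makes this task NP-hard. For EF the hardness is as strong as it can be: unless P=NP, the bound $n-1$ is the best polynomial-time guarantee, even on non-degenerate instances that need no sharing. For PROP, Theorem 2 shows that, unless P=NP, no algorithm for $n-2$ shared objects and general additive valuations is polynomial in both $n$ and $m$, even with values written in unary.
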